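# The Price of Broadcast for Confidential Average Consensus on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidential average consensus algorithms often let an agent send a different random mask to each out-neighbor. Gao and Wang described this departure from broadcast as a price of combining confidentiality with accuracy. We study what it costs to keep broadcast when agents know their out-degrees but not their out-neighbors, and share no secrets in advance. We require that a computationally unbounded coalition learn only the sums over groups of agents connected by transmissions it does not hear. We construct graphs with $N$ agents and diameter at most four, in which all agents but one have out-degree at most two. For two-valued initial states, separate masks give the exact average in six iterations with $O(\log N)$-bit messages. In contrast, every confidential broadcast algorithm with $B$-bit messages needs $\Omega(N/B)$ iterations in the worst case, even to improve by a constant factor on guessing the midpoint of the range. This bound uses coalitions of linear size. For the exact average, a variant needs only one curious agent. A broadcast algorithm attains the bound on these graphs for $5\log_2N\le B\le N/\log_2N$.

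## I. Introduction

Average consensus lets a network of agents compute the mean of their initial states by local communication. On directed graphs, the standard method is push-sum [2]. With equal weights, it only asks each agent to know its out-degree and to broadcast one message per iteration. However, these messages disclose the initial states.

Several remedies have been proposed. Differential privacy protects the states at the expense of accuracy [3]. Correlated noise restores accuracy on undirected graphs [4], and masks that cancel modulo a public number give information-theoretic confidentiality [5]. Gao and Wang [1] obtained such confidentiality on time-varying directed graphs by masking during iterations $0,\ldots,K$. A later design also addresses eavesdroppers [6]. In [1], [5], [6], an agent sends different values to different neighbors. Remark 3 of [1] calls this a price of achieving confidentiality and accuracy together, but gives no lower bound.

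This paper quantifies that price. We take the indistinguishability proved in [1, Theorem 2] and require it only along transmissions that the coalition does not hear. Agents share no secrets in advance, and adversaries are computationally unbounded. The results are as follows.

1. On an explicit family of graphs, confidential broadcast needs $\Omega(N/B)$ iterations for any nontrivial accuracy against coalitions of linear size. On a variant, it needs as many for the exact average against one curious agent (Theorem 1). The algorithm may be nonlinear, interactive and designed for the family. A small constant statistical leakage is allowed.
2. For states on a finite grid, a broadcast algorithm reproduces the effect of separate masks with $O(N/B+\log N)$ expected additional iterations (Theorem 2). It works on time-varying graphs. This count assumes that $K$, the flooding time and the relevant out-degrees have known constant bounds, and that a message can hold a suitable constant number of masks.
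3. On our graphs, with two-valued states and $5\log_2N\le B\le N/\log_2N$, the optimal time is $\Theta(N/B)$ with broadcast and at most six without it (Theorem 3).

Franklin and Yung [7] studied when private communication is feasible over partial broadcast channels. Beimel, Ishai and Kushilevitz [8] showed how to add the inputs of an unknown set of parties of known size. Their protocol removes the delay when messages are long (Proposition 1), so a restriction on $B$ is necessary. The communication bounds for private summation in [9], [10] concern complete networks of private links.

The closest lower bound is that of Kuhn and Oshman [11]. They proved that approximating the size of a directed broadcast network to relative error $\epsilon$ takes $\Omega(\min\{N,\epsilon^{-2}\}/B)$ iterations. Their agents do not know their out-degrees, and no confidentiality is involved. On our graphs, broadcast without confidentiality takes five iterations, so the delay comes only from combining the two requirements. We know of no earlier separation of this kind.

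Our proof builds on the direct-sum and cut-and-paste method of Bar-Yossef, Jayram, Kumar and Sivakumar [12]. The additional difficulty is that the masked data are chosen by the algorithm and may depend on earlier feedback. Lemma 3 handles this.

## II. Preliminaries and Problem Formulation

### A. Graph Representation

The agents $\mathcal V=\{1,\ldots,N\}$ communicate over directed graphs $\mathcal G(k)$, $k=0,1,\ldots$, fixed in advance. Agent $i$ has an initial state $x_i\in[a,b]$, and $\bar x$ is the average. Its estimate after $t$ iterations is $\pi_i(t)$. Logarithms have base two.

**Assumption 1.** Each agent knows its identifier, $N$, $a$, $b$ and an integer $K\ge0$. It has a private random tape, independent of the other tapes. In each iteration it learns its out-degree, transmits, and then receives the messages of its in-neighbors together with their identifiers. It is not told who its out-neighbors are.

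**Definition 1.** In a *broadcast algorithm*, each agent sends one $B$-bit message per iteration, and all its out-neighbors receive it. In a *unicast algorithm*, it may send a different $B$-bit message on each outgoing link.

We call the pair $(j,k)$ a *transmission*. Its sender is $j$, and its receivers are the out-neighbors of $j$ in $\mathcal G(k)$.

### B. The Conventional Masking Step

Our algorithms use states on a grid, $x_i=a+(b-a)z_i/\nu$ with $z_i\in\{0,\ldots,\nu\}$. Our lower bound uses only the states $a$ and $b$, so it also applies to real states.

Fix an integer $q>N\nu$. In the masking step of [1], [5], written over $\mathbb Z_q$, the sender of a transmission with $k\le K$ gives each receiver an independent uniform key. Agent $i$ then forms

$$y_i=z_i+\sum(\text{keys received by }i)-\sum(\text{keys sent by }i)\pmod q.\tag{1}$$

The keys cancel, so $\sum_i y_i \bmod q$ determines $\bar x$.

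### C. Problem Formulation

A *coalition* is a nonempty set $\mathcal A$ of agents who follow the algorithm and pool their initial states, tapes and observations.

**Definition 2.** A transmission is *unobserved* if neither its sender nor any receiver belongs to $\mathcal A$. Join the sender of each unobserved transmission with $k\le K$ to each of its receivers. The connected components of the resulting undirected graph on $\mathcal V\setminus\mathcal A$ are called *groups*.

**Definition 3.** An algorithm is *$\delta$-confidential* against $\mathcal A$ if the following holds. Whenever two initial vectors agree on $\mathcal A$ and have the same sum on every group, the two laws of the coalition's information, up to any iteration, have total variation distance at most $\delta$. It is *perfectly confidential* if $\delta=0$.

**Remark 1.** The proof of [1, Theorem 2] shows that the coalition cannot detect a transfer of value between two honest agents who are adjacent at some $k\le K$. Such transfers include swaps, and so they generate every redistribution within a group. Definition 3 therefore asks for no more than [1] proves. It also asks nothing of a link whose broadcast the coalition would overhear.

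The following lemma is standard; see [5].

**Lemma 1.** Suppose that every receiver of every unobserved transmission with $k\le K$ has a key in (1), and that these keys are independent and uniform. Let $\omega$ be a random variable that is independent of them, determines all other keys, and has a law that does not depend on $x$. If the coalition's information is a function of $(x_{\mathcal A},y,\omega)$, then the algorithm is perfectly confidential against $\mathcal A$.

*Proof:* Condition on $\omega$. On a group, the contribution of the unobserved keys to (1) is a homomorphic image of these keys. A spanning tree shows that the image consists of all zero-sum vectors. The contribution is therefore uniform on those vectors, independently for different groups. Hence the conditional law of $y$ depends only on $x_{\mathcal A}$ and the group sums. ∎

## III. The Lower Bound and Its Analysis

### A. The Graphs

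Let $n\ge1$, $m\ge0$ and $N=6n+2m+3$. The agents are a root $o$, a collector $c$, an agent $\lambda$, two sets $\mathcal S_1,\mathcal S_2$ of size $m$, and $n$ modules. Module $g$ consists of $e_g,f_g,u_g,u'_g,v_g,w_g$. The links are the same in every iteration:

| Sender | Out-neighbors |
|---|---|
| $o$ | all other agents |
| $c$, each $v_g$, each agent of $\mathcal S_2$ | $o$ |
| $\lambda$, each $u_g$, each $u'_g$ | $c$ |
| each agent of $\mathcal S_1$ | $\lambda$ |
| $w_g$ | $u_g$ and $\lambda$ |
| $f_g$ | $e_g$ and $o$ |
| $e_g$ | two of $u_g,u'_g,v_g$ |

The choice in the last row is the *type* $\tau_g\in\{uv,u'v,uu'\}$ of module $g$. We denote the graph by $\mathcal G_\tau$. Deleting all links from $w_g$ to $\lambda$ gives $\mathcal G^\circ_\tau$. In both graphs every agent reaches $o$ within three steps, so the diameter is at most four. The out-degrees do not depend on $\tau$.

To see the obstacle informally, suppose that $u_g$ reports its value plus a mask derived from $e_g$. The root must remove this mask. It has no time to learn which modules have type $uv$ and which have type $u'v$, so $u'_g$ must use the same mask as $u_g$. In type $uu'$, the collector then subtracts the two reports and removes the mask itself. We now prove that every fast algorithm has a weakness of this kind.

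### B. Information Analysis

We use the Hellinger distance, defined by $h(P,Q)^2=1-\sum\sqrt{PQ}$. It is a metric that does not increase under maps. It satisfies $h^2\le d_{TV}$ and $2h(P,Q)^2\le D(P\|Q)$, where $D$ is relative entropy.

If a variable $\Theta$ takes each of two values $\theta,\theta'$ with probability at least $\rho$, then

$$h(P_{X|\theta},P_{X|\theta'})^2\le D(P_{X|\theta}\|P_X)+D(P_{X|\theta'}\|P_X)\le I(\Theta;X)/\rho.\tag{2}$$

If $\Theta_1,\ldots,\Theta_n$ are independent given $\Xi$, the chain rule gives

$$\sum_g I(\Theta_g;X\mid\Xi)\le H(X\mid\Xi).\tag{3}$$

Throughout this subsection, fix one of the two families, a broadcast algorithm and an initial vector $x$. Consider iterations $0,\ldots,t$, and put $C=(t+1)B$.

**Seeds.** An agent's tape matters only through the deterministic strategy that it selects for these iterations. We call this strategy the agent's *seed*, and extend it arbitrarily to histories that never occur. Seeds take finitely many values.

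Give $u'_g$ two independent seeds with its usual law. It uses the first if it hears $e_g$ and the second otherwise. This does not change the law of the execution on any graph. Collect the seeds into independent variables:

- $R_g$ contains the seeds of $e_g,f_g$ and the first seed of $u'_g$.
- $L_g$ contains the seed $W_g$ of $w_g$ and the seed of $u_g$.
- $L_0$ contains the seeds of $\lambda$ and $\mathcal S_1$.
- $\Omega_c$ contains the seed of $c$ and all second seeds.
- $\Omega_o$ contains the seeds of $o$, $\mathcal S_2$ and all $v_g$.

Write $L=(L_0,\ldots,L_n)$ and $R=(R_1,\ldots,R_n)$. A subscript $-g$ denotes the indices in $\{1,\ldots,n\}\setminus\{g\}$.

**Messages.** Let $F_k$ and $M_k$ be the messages of $o$ and $c$ in iteration $k$. The following messages are defined whether or not they are actually sent:

| Symbol | Message in iteration $k$ | Determined by |
|---|---|---|
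| $\Lambda_k$ | of $\lambda$ | $L_0,W_1,\ldots,W_n,F_{<k}$ |
| $U_{g,k}$ | of $u_g$, if it hears $e_g$ | $L_g,R_g,F_{<k}$ |
| $\bar U_{g,k}$ | of $u_g$, if it does not | $L_g,F_{<k}$ |
| $U'_{g,k}$ | of $u'_g$, if it hears $e_g$ | $R_g,F_{<k}$ |

On $\mathcal G_\tau^\circ$, the message $\Lambda_k$ does not involve the $W_g$. None of these four functions depends on $\tau$. This is where broadcast is used: $e_g$ sends the same message to whichever two agents hear it. A symbol without a time index denotes the whole sequence.

**Random types.** Independently of the seeds and of each other, draw $\kappa_g$ uniformly from $\{1,2,3\}$ and $\sigma_g$ uniformly from $\{uv,u'v\}$. Set

$$\tau_g=\begin{cases}u'v,&\kappa_g=1,\\ \sigma_g,&\kappa_g=2,\\ uu',&\kappa_g=3,\end{cases}\qquad Y_{g,k}=\begin{cases}U'_{g,k},&\kappa_g=1,\\ (U_{g,k},U'_{g,k}),&\kappa_g\ne1.\end{cases}$$

For each module define

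$$X_g=(L,R_g,\kappa_{-g},F,M,Y_{-g}),\qquad T_g=(F,M,\Lambda,U_g,U'_g,W_{-g}).$$

For the family $\mathcal G^\circ_\tau$, omit $W_{-g}$ from $T_g$. In both families, $T_g$ is a function of $X_g$.

The law of $X_g$ given $(\kappa_g,\sigma_g)$ depends only on $\tau_g$. Denote it by $P^g_\theta$ when $\tau_g=\theta$, and let $Q^g_\theta$ be the corresponding law of $T_g$.

**Lemma 2.** We have

$$\sum_g h(P^g_{uv},P^g_{u'v})^2\le12C,\qquad \sum_g h(Q^g_{uv},Q^g_{uu'})^2\le12C.$$

*Proof:* The pair $(F,M)$ has $2C$ bits. By (3),

$$\sum_g I(\sigma_g;F,M\mid L,R,\kappa)\le2C.$$

The variable $X_g$ is a function of $(L,R,\kappa,F,M)$, and $\sigma_g$ is independent of $(L,R,\kappa)$. Since $\Pr(\kappa_g=2)=1/3$, we obtain $\sum_g I(\sigma_g;X_g\mid\kappa_g=2)\le6C$. Applying (2) with $\rho=1/2$ proves the first bound.

Similarly, $T_g$ is a function of $(L,R,F,M)$, and the types are independent of each other and of $(L,R)$. Thus

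$$\sum_g I(\tau_g;T_g)\le\sum_g I(\tau_g;F,M\mid L,R)\le2C.$$

Every type has probability at least $1/6$, so (2) proves the second bound. ∎

**A factorization.** Fix $g$ and $\theta\in\{uv,u'v\}$, and put $Z_k=(F_k,Y_{-g,k})$. Given $(L,R_g,\kappa_{-g})$, the rest of $X_g$ is generated by two interacting systems with independent private randomness.

- The *collector system* has private randomness $(\Omega_c,\sigma_{-g})$. It computes $M_k$ from $L_{-g},\kappa_{-g},Z_{<k},\Lambda_{<k}$ and the earlier messages of module $g$. The latter enter through $U_{g,<k}$ if $\theta=uv$, and through $(\bar U_{g,<k},U'_{g,<k})$ if $\theta=u'v$.
- The *root system* has private randomness $(\Omega_o,R_{-g})$. It computes $Z_k$ from $R_g,L_{-g},\kappa_{-g},M_{<k}$. It is the same for both values of $\theta$, because $v_g$ hears $e_g$ in both. It does not need $\sigma_{-g}$, because $v_l$ hears $e_l$ exactly when $\kappa_l\ne3$.

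Consequently, as functions of the value of $X_g$,

$$P^g_\theta=\mu\,\alpha_\theta\,\beta.\tag{4}$$

Here $\mu$ is the probability of $(L,R_g,\kappa_{-g})$. The factor $\alpha_\theta$ is the probability that the collector system outputs $M$ when fed the data specified by $X_g$. The factor $\beta$ is the corresponding probability that the root system outputs $Z$.

We next replace the root system by one that sees $U'_g$ in place of $R_g$. Let $\beta_k(r)$ be the probability that the root system outputs $Z_{\le k}$ when it is fed $R_g=r$ and $L_{-g},\kappa_{-g},M_{<k}$. Put $\beta_{-1}=1$. Let $\mathcal R_k$ be the set of values of $R_g$ that produce $U'_{g,\le k}$ from $F_{<k}$. Define

$$\gamma_k=\frac{\sum_{r\in\mathcal R_k}\Pr(R_g=r)\,\beta_k(r)}{\sum_{r\in\mathcal R_k}\Pr(R_g=r)\,\beta_{k-1}(r)}.\tag{5}$$

The set $\mathcal R_k$ does not involve $Z_k$, and summing $\beta_k(r)$ over $Z_k$ gives $\beta_{k-1}(r)$. So $\gamma_k$ is a probability distribution for $Z_k$. If the denominator vanishes, let $\gamma_k$ be uniform. Set

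$$\gamma=\prod_{k=0}^t\gamma_k,\qquad \tilde P^g_\theta=\mu\,\alpha_\theta\,\gamma.\tag{6}$$

This is a probability law. It describes the process that, in iteration $k$, computes $U'_{g,k}$ and $M_k$ as before and then draws $Z_k$ from $\gamma_k$. Note that $\gamma$ depends on $(L_0,L_g,R_g)$ only through $U'_g$. Its definition does not involve the laws of $L_0$ or $L_g$.

**Lemma 3.** We have $\sum_g h(P^g_{u'v},\tilde P^g_{u'v})^2\le3C$.

*Proof:* Under $P^g_{u'v}$, the collector system depends on $R_g$ only through $U'_g$. Its factor is therefore constant on $\mathcal R_k$ and cancels in Bayes' rule. Hence $\gamma_k$ is the conditional law of $Z_k$ given

$$(L,\kappa_{-g},Z_{<k},M_{<k},U'_{g,\le k}).\tag{7}$$

If $R_g$ is also given, the conditional law is $\beta_k(R_g)/\beta_{k-1}(R_g)$. Thus

$$D(P^g_{u'v}\|\tilde P^g_{u'v})=\mathbb E\log(\beta/\gamma)$$

is the sum over $k$ of the mutual information between $R_g$ and $Z_k$ given (7), computed under $P^g_{u'v}$.

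Return to the experiment with all types random. Put $\Xi_{-1}=(L,\kappa)$ and $\Xi_k=(L,\kappa,F_{\le k},M_{\le k},Y_{\le k})$, and define

$$J_g=\sum_k I(R_g;F_k,Y_{-g,k}\mid\Xi_{k-1},Y_{g,k}).$$

On the event $\kappa_g=1$, which has probability $1/3$, this conditioning is exactly (7). Therefore

$$D(P^g_{u'v}\|\tilde P^g_{u'v})\le3J_g.\tag{8}$$

Since $Y_{g,k}$ is a function of $(R_g,\Xi_{k-1})$, the chain rule gives

$$J_g+\sum_kH(Y_{g,k}\mid\Xi_{k-1})\le I(R_g;\Xi_t\mid\Xi_{-1}).\tag{9}$$

The $R_g$ are independent given $\Xi_{-1}$. By (3) and subadditivity of entropy,

$$\sum_g I(R_g;\Xi_t\mid\Xi_{-1})\le H(\Xi_t\mid\Xi_{-1})\le2C+\sum_k\sum_gH(Y_{g,k}\mid\Xi_{k-1}).\tag{10}$$

Sum (9) over $g$ and compare with (10). The entropies of the module messages cancel, leaving $\sum_gJ_g\le2C$. Now (8) and $2h^2\le D$ prove the lemma. ∎

Let $\tilde Q^g$ be the law of $T_g$ under $\tilde P^g_{uv}$. Put $\varepsilon_g(x)=h(Q^g_{uu'},\tilde Q^g)$, where we now display the dependence on the initial vector.

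**Lemma 4.** For every $x$, we have $\frac1n\sum_g\varepsilon_g(x)\le7\sqrt{3C/n}$.

*Proof:* By (4) and (6), $P^g_{u'v}\tilde P^g_{uv}=P^g_{uv}\tilde P^g_{u'v}$ pointwise. Hence $h(P^g_{u'v},\tilde P^g_{uv})=h(P^g_{uv},\tilde P^g_{u'v})$. The triangle inequality gives

$$h(P^g_{uv},\tilde P^g_{uv})\le2h(P^g_{uv},P^g_{u'v})+h(P^g_{u'v},\tilde P^g_{u'v}).$$

Also, $\varepsilon_g(x)\le h(Q^g_{uu'},Q^g_{uv})+h(P^g_{uv},\tilde P^g_{uv})$. Average over $g$, and apply the Cauchy–Schwarz inequality with Lemmas 2 and 3. The resulting constant is $3\sqrt{12}+\sqrt3=7\sqrt3$. ∎

### C. Confidentiality Analysis

**Theorem 1.** Consider a broadcast algorithm under Assumption 1, with $B\ge2$ and any $K\ge0$. Let $0\le p<1/2$. Suppose that one of the following holds.

**(a)** On every $\mathcal G_\tau$, the algorithm is $\delta$-confidential against all coalitions of $n$ agents, and for all $x\in\{a,b\}^N$,

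$$\Pr\big(|\pi_c(t)-\bar x|<(b-a)m/N\big)\ge1-p.$$

**(b)** On every $\mathcal G^\circ_\tau$, the algorithm is $\delta$-confidential against the single agent $c$, and for all $x\in\{a,b\}^N$,

$$\Pr\big(|\pi_c(t)-\bar x|<(b-a)/(2N)\big)\ge1-p.$$

Then

$$\sqrt\delta+49\sqrt{\frac{(t+1)B}{n}}\ \ge\ \sqrt{1-p}-\sqrt p.\tag{11}$$

*Proof:* The estimate $\pi_c(t)$ is available before iteration $t$. We replace the last message $M_t$ by a function of it. In case (a), $M_t$ indicates whether $\pi_c(t)<a+(b-a)m/N$. In case (b), $M_t$ is the nearest integer to $N(\pi_c(t)-a)/(b-a)$, reduced modulo four. No other message up to iteration $t$ changes, and a coalition containing $c$ learns nothing new. We apply Lemma 4 to this modified algorithm.

**Part 1: Four initial vectors.** We choose a module $g$ and vectors $x^{ij}$, $i,j\in\{0,1\}$, such that

$$\sum_{i,j}\varepsilon_g(x^{ij})\le28\sqrt{3C/n}\le49\sqrt{C/n}.\tag{12}$$

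In case (a), give the agents of $\mathcal S_1$ the state $a+i(b-a)$ and those of $\mathcal S_2$ the state $a+j(b-a)$. All other agents have state $a$. Adding the four bounds from Lemma 4 yields a module satisfying (12).

In case (b), draw the states of $o,w_1,\ldots,w_n$ independently and uniformly from $\{a,b\}$, and give all other agents the state $a$. Average Lemma 4 over this choice. We obtain a module $g$ and fixed states of the $w_l$, $l\ne g$, for which (12) holds. Here $x^{ij}$ gives $w_g$ the state $a+i(b-a)$ and $o$ the state $a+j(b-a)$.

Write $Q^{ij}$ and $\tilde Q^{ij}$ for $Q^g_{uu'}$ and $\tilde Q^g$ under $x^{ij}$.

**Part 2: The simulated laws have product form.** The index $i$ affects only the law of $(L_0,L_g)$. The index $j$ affects only the law of $\Omega_o$, and so it enters (6) only through $\gamma$. Moreover, $\alpha_{uv}\gamma$ depends on $(L_0,L_g,R_g)$ only through $(\Lambda,U_g,U'_g)$, which is part of $T_g$. Summing (6) over the values of $X_g$ consistent with a value $T$ of $T_g$ therefore gives

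$$\tilde Q^{ij}(T)=\varphi_i(T)\,\psi_j(T).$$

Explicitly, $\varphi_i(T)$ is the probability that $(L_0,L_g,R_g)$ produces the sequences $\Lambda,U_g,U'_g$ in $T$ when fed $F$ and, in case (a), $W_{-g}$. The other factor is

$$\psi_j(T)=\sum_{L_{-g},\,\kappa_{-g},\,Y_{-g}}\Pr(L_{-g})\Pr(\kappa_{-g})\,\alpha_{uv}\,\gamma.$$

In case (a), this sum is restricted to those $L_{-g}$ that contain the given $W_{-g}$. In case (b), it is unrestricted, since $\Lambda$ does not involve $W_{-g}$.

It follows that $\tilde Q^{00}\tilde Q^{11}=\tilde Q^{01}\tilde Q^{10}$ pointwise, so $h(\tilde Q^{00},\tilde Q^{11})=h(\tilde Q^{01},\tilde Q^{10})$. By (12),

$$h(Q^{00},Q^{11})\le h(Q^{01},Q^{10})+49\sqrt{C/n}.\tag{13}$$

**Part 3: Confidentiality bounds the right side.** Take $\mathcal A=\{c\}\cup\{w_l:l\ne g\}$ in case (a), and $\mathcal A=\{c\}$ in case (b). When $\tau_g=uu'$, both $U_g$ and $U'_g$ are actually sent to $c$. Hence $T_g$ is a function of the coalition's information.

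The transmissions of $w_g$, $e_g$ and $f_g$ are unobserved. They put $w_g,u_g,e_g,f_g$ and $o$ in one group. In case (a), this group also contains $\lambda$, $\mathcal S_1$ and $\mathcal S_2$. Thus $x^{01}$ and $x^{10}$ agree on $\mathcal A$ and have equal group sums.

Definition 3 applies for each value of $\tau_{-g}$. Averaging over $\tau_{-g}$ gives $d_{TV}(Q^{01},Q^{10})\le\delta$, and so $h(Q^{01},Q^{10})\le\sqrt\delta$.

**Part 4: Accuracy bounds the left side.** In case (a), the averages of $x^{00}$ and $x^{11}$ are $a$ and $a+2(b-a)m/N$. In case (b), their numbers of entries equal to $b$ differ by two. In both cases, some event determined by $M_t$ has probability at least $1-p$ under $Q^{00}$ and at most $p$ under $Q^{11}$. Therefore

$$h(Q^{00},Q^{11})^2\ge1-2\sqrt{p(1-p)}=\big(\sqrt{1-p}-\sqrt p\big)^2.$$

Substituting both bounds in (13) proves (11). ∎

**Remark 2.** If $p\to0$ and $(t+1)B=o(n)$, then (11) forces $\delta\to1$. A fast and accurate broadcast algorithm thus lets the coalition distinguish, almost with certainty, two vectors that the algorithm of [1] makes perfectly indistinguishable.

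**Remark 3.** The graphs are constant and strongly connected, so they satisfy the connectivity assumptions of [1] with intercommunication interval one. The bound therefore applies to any broadcast algorithm meant for all time-varying graphs in that class. It does not cover computational security, preshared keys, or weaker notions that only prevent unique recovery of a state.

## IV. A Broadcast Algorithm and Performance Analysis

### A. Confidential Broadcast Algorithm

A sender can broadcast a list of keys. The remaining task is to make its receivers use different entries, and to tell the sender which entries they used. This takes few bits, and it can be done in public.

**Assumption 2.** The agents know two bounds $\Gamma$ and $\Delta$. Information relayed by every agent that holds it reaches all agents within $\Gamma$ iterations, from any source and starting time. Every transmission with $k\le K$ either has at most $\Delta$ receivers or reaches all other agents.

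---

**Algorithm 1: Confidential average consensus by broadcast**

1. In iteration $k\le K$, an agent $j$ with out-degree $d\in\{1,\ldots,\Delta\}$ broadcasts a flag and a list of $\Delta^2$ independent uniform elements of $\mathbb Z_q$. It sets $d_{jk}=d$. Any other agent sends no list and sets $d_{jk}=0$.
2. Declare all $N(K+1)$ transmissions unresolved. Repeat the following phase until none remains.
   - (a) For each unresolved $(j,k)$, every receiver of its list picks a fresh uniform index in $\{1,\ldots,\Delta^2\}$.
   - (b) Each agent prepares a table with $2\Delta^2$ bits per unresolved transmission, initially zero. A receiver marks its index in the first half of the entry. The sender writes $d_{jk}$ in unary in the second half.
   - (c) The agents compute the bitwise OR of their tables by flooding, spending $\Gamma$ iterations on each block of $B$ bits.
   - (d) A transmission is resolved if exactly $d_{jk}$ indices are marked. Each receiver takes the entry at its own index as its key. The sender counts all marked entries as keys sent.
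3. Each agent forms $y_i\in\{0,\ldots,q-1\}$ by (1). The agents compute $\sum_iy_i$ by any broadcast summation algorithm, which need not be confidential, and reduce the result modulo $q$.

---

### B. Convergence and Confidentiality Analysis

**Theorem 2.** Let the states lie on the grid of Section II-B, let Assumptions 1 and 2 hold, and let $B\ge\Delta^2\lceil\log q\rceil+1$. Algorithm 1 computes the exact average with probability one and is perfectly confidential against every coalition. The expected duration of Step 2 is at most

$$\Gamma\left(\frac{4\Delta^2N(K+1)}{B}+\log\big(N(K+1)\big)+3\right).\tag{14}$$

*Proof:* After each phase all agents hold the same table, so they agree on which transmissions remain unresolved. A transmission remains unresolved only if two receivers choose the same index. This has probability at most $\binom\Delta2/\Delta^2<1/2$.

Let $n_s$ be the number of unresolved transmissions after $s$ phases. Then $\mathbb E n_s\le n_02^{-s}$, where $n_0=N(K+1)$. Hence $\sum_s\mathbb En_s\le2n_0$, and the expected number of phases is at most $\sum_s\min\{1,n_02^{-s}\}\le\log n_0+3$. The phase that starts with $n_s$ transmissions lasts $\Gamma\lceil2\Delta^2n_s/B\rceil$ iterations. This proves (14).

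The receivers of a resolved transmission use distinct entries, and the sender subtracts exactly those entries. So the keys cancel and the result is exact.

A transmission that reaches all other agents is never unobserved. Thus every receiver of an unobserved transmission with $k\le K$ obtains a key. Let $\omega$ consist of all index choices, the coalition's tapes, the lists of the observed transmissions, and any fresh randomness used in Step 3. Given $\omega$, the keys of the unobserved transmissions are distinct entries of independent uniform lists. They are therefore independent and uniform, and Lemma 1 applies. ∎

With long messages, Step 2 can be avoided altogether. The next statement applies the ad hoc summation protocol of [8] to each transmission.

**Proposition 1.** For states on the grid, take $q>N\nu$ prime. There is a perfectly confidential broadcast algorithm with messages of $O((K+1)N^3\log q)$ bits that gives every agent the exact average within $K+1+\Gamma$ iterations. It needs no bound on the out-degrees and no knowledge of the flooding time $\Gamma$.

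*Proof:* In iteration $k\le K$, a sender with out-degree $d\ge1$ broadcasts $N$ independent uniform polynomials $\phi_1,\ldots,\phi_N$ over $\mathbb Z_q$ of degree less than $d$. It subtracts $\sum_l\phi_l(0)$ from its value, and receiver $i$ adds $\phi_i(0)$. After iteration $K$, agent $i$ floods its value and, for each transmission it received, the evaluations $\phi_l(i)$ with $l\ne i$.

If $l$ was not a receiver, then $d$ evaluations of $\phi_l$ are published. Everyone recovers $\phi_l(0)$ and adds it back to the sender's value. The corrected values have the form (1).

If $l$ was a receiver, only $d-1$ evaluations are published, all at nonzero points. They are independent of the key $\phi_l(0)$. Lemma 1 applies, with $\omega$ consisting of the published evaluations, the coalition's tapes and the polynomials of the observed transmissions. ∎

## V. Comparison of Broadcast and Unicast

We now compare the two models on the graphs of Section III-A, with states in $\{a,b\}$. The constant estimate $(a+b)/2$ has error at most $(b-a)/2$ and needs no communication.

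**Theorem 3.** Fix $\eta,p\in(0,1/2)$ and $0\le\delta<(\sqrt{1-p}-\sqrt p)^2$. Let $N$ be odd and sufficiently large, let $n=\lfloor\eta N/4\rfloor$, and let $5\log N\le B\le N/\log N$. On the family $\{\mathcal G_\tau\}$, the following hold.

1. A broadcast algorithm without confidentiality computes the exact average in five iterations.
2. A unicast algorithm computes it in six iterations and is perfectly confidential against every coalition. No agent sends more than two distinct messages in an iteration.
3. Among broadcast algorithms that are $\delta$-confidential against every coalition, the least worst-case number of iterations giving all agents error at most $(1/2-\eta)(b-a)$ with probability at least $1-p$ is $\Theta(N/B)$. The same holds if the exact average is required.

The implied constants depend only on $\eta$, $p$ and $\delta$.

*Proof:* Take $\nu=1$ and $q=N+1$, and suppose that each agent holds an amount in $\{0,\ldots,q-1\}$. For four iterations, each agent other than $o$ broadcasts its amount divided by its out-degree, and replaces its amount by the sum it receives. The root sends zero and accumulates.

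Every walk reaches $o$ within four steps and passes at most two agents of out-degree two before doing so. Hence all amounts are multiples of $1/4$ below $Nq$, and they fit in $B$ bits. After four iterations the root holds the total, which it broadcasts in the fifth. This proves statement 1.

For statement 2, first let every agent other than $o$ send an independent uniform key on each outgoing link. Then apply the five iterations to the values (1). The graph is constant and the root's transmissions are never unobserved. So the groups are the same for every $K$, and Lemma 1 with $K=0$ gives perfect confidentiality.

For the upper bound in statement 3, run Algorithm 1 with $K=0$, $\Gamma=4$ and $\Delta=2$, using the same five iterations in Step 3. By (14), the expected total time is $O(N/B+\log N)=O(N/B)$. By Markov's inequality, it finishes within $1/p$ times this bound with probability at least $1-p$.

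For the lower bound, $m/N=1/2-(6n+3)/(2N)>1/2-\eta$ when $N$ is large. Theorem 1(a) gives

$$t+1\ge\frac{\big(\sqrt{1-p}-\sqrt p-\sqrt\delta\big)^2}{49^2}\cdot\frac nB .$$

Since $N/B\ge\log N$, this implies $t=\Omega(N/B)$. ∎

The same algorithms work on $\{\mathcal G^\circ_\tau\}$. By Theorem 1(b), the optimal broadcast time for the exact average there is $\Theta(N/B)$ even if $c$ is the only curious agent.

## VI. Conclusions

We quantified the value of sending different masks to different out-neighbors. For states on a finite grid, broadcast can provide both exact accuracy and perfect confidentiality along unobserved transmissions, and with long messages it needs only one flooding after the masking iterations. With short messages, it can raise the running time from six iterations to $\Theta(N/B)$, even when the masking agents have at most two out-neighbors. Our bounds match for fixed $K$, $\Gamma$ and $\Delta$ on the graphs constructed here. The optimal dependence on these three parameters remains open.
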